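\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Sharp Threshold for Exact Route Equilibria in Location-Diversity Vehicular Crowdsensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Location-diversity incentives split a budget among vehicles in proportion to their weighted detours. The equilibrium detours are explicit when every length can be driven, but roads provide only finitely many lengths. Jaimes and Dina proved that routes near these targets form an approximate Nash equilibrium. We determine how near the routes must be for an exact equilibrium to be guaranteed. Let $1-a$ be the largest budget share at the targets, and let $\theta$ be the total weighted distance from the targets to the nearest feasible detours, divided by the total weighted target. If $\theta\le a-1/(4a)$, the route game has an exact pure equilibrium, and this threshold is sharp for every $a\in[1/2,1)$. If $\theta\le1/6$, some pure profile limits every unilateral gain to a fraction $26\theta^2\max\{0,\theta+1/(2a)-1\}$ of the budget, which is optimal up to a constant when also $a\le1/2$ and $\theta\le a^2$. With no condition on the routes, the optimal worst-case fraction is $1/2$. Given the lists of feasible detour lengths, one quadratic-time algorithm meets all three bounds and gives every vehicle nonnegative utility. Its routes can lie outside the original candidate sets. For routes inside those sets, we prove a second-order bound without the extra condition that was previously required.
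\end{abstract}

\section{Introduction}

A crowdsensing platform that relies on ordinary trips collects most of its data on a few busy roads. To observe the rest of a city it must pay for detours, and it must recommend detours that drivers have no reason to change. In the location-diversity mechanism \cite{cwj}, the vehicles share a budget $R$ in proportion to their extra distance, with larger weights for isolated vehicles. The resulting game has a unique equilibrium if extra distance is a continuous variable \cite{yang}.

Jaimes and Dina \cite{jd} use this equilibrium as a vector of targets and choose, among routes of about the target lengths, a combination with good coverage. Their main theorem bounds what a vehicle can gain by rejecting its route. Let $S^*$ be the total weighted target, $\Delta$ the total weighted rounding error, and $1-a_i$ the budget share of a vehicle $i$ with positive target. If $\Delta\le S^*/2$, its gain is $O(R\Delta/(a_iS^*))$ \cite[Th.~2]{jd}. A bound quadratic in $\Delta$ holds under a further condition \cite[Prop.~3]{jd}.

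Two questions remain. The bounds are positive whenever a target is missed, so they do not tell whether the loss is caused by the road network or by the decision to round. They also give nothing when $\Delta>S^*/2$, which occurred in 52 of the 160 heterogeneous-cost runs reported in \cite{jd}. We answer both questions by selecting the lengths directly in the finite game. Write $a_1=\min_ia_i$, and let $\theta$ be the least value of $\Delta/S^*$ over all choices of feasible routes. We prove the following.
\begin{itemize}
\item \textbf{Exact equilibrium up to a sharp threshold.} A pure Nash equilibrium exists if $\theta\le a_1-1/(4a_1)$. For each $a_1\in[1/2,1)$, no larger threshold is valid. If no target share exceeds $19\%$, the loss is thus zero on the entire range $\Delta\le S^*/2$ of \cite{jd}.
\item \textbf{Bounds beyond the threshold.} For $\theta\le1/6$, the loss is at most $26R\theta^2\max\{0,\theta+1/(2a_1)-1\}$. This is optimal up to a constant when $a_1\le1/2$ and $\theta\le a_1^2$. On every instance the loss is at most $R/2$, and the constant $1/2$ is optimal.
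\item \textbf{One algorithm, with participation.} Given the $N$ feasible detour lengths, $O(N^2)$ operations produce a profile with all these guarantees in which no vehicle has negative utility.
\item \textbf{Coverage-aware selection.} The routes of \cite{jd} themselves have a second-order loss whenever $\Delta<S^*$. Their router can also be centered at our profile, where a relative tolerance $\tau$ adds at most $5\tau R/4$ to the loss and no candidate set is empty.
\end{itemize}
We also show that a pure equilibrium exists for arbitrary route sets if all effective costs are equal. The main result is Theorem~\ref{thm:main}, and Theorem~\ref{thm:lower} gives the lower bounds.

\section{Related Work}

The route game is a lottery (Tullock) contest with linear costs in which each player has its own finite menu of efforts. Three lines of work bear on it.

\textit{Crowdsensing with discrete choices.} The closest work is \cite{jd}, from which we take the model, the aggregate gap and the coverage stage. Ji and Chen \cite{ji} respond to discretization by designing new mechanisms. Like \cite{jd}, we leave the payment rule unchanged.

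\textit{Contests with finite menus.} Pure equilibria are known for special menus: two actions \cite{xia}, three common levels \cite{birmpas}, or two identical players with a common choice set \cite{km}. Klunover and Morgan \cite{km} also give an asymmetric two-player contest with no pure equilibrium. Common menus are studied further in \cite{ms,bilo}. Bichler, Ghosh and Sahitaj \cite{bgs} compute a mixed $\varepsilon$-equilibrium for arbitrary menus and costs in time $\exp(O(\varepsilon^{-1}\log(2+\varepsilon^{-1})))$ times a polynomial. For menus that are full integer ranges, with convex costs, they compute an exact equilibrium in which at most two players randomize. Our costs are less general than theirs, but our profiles are pure and our menus may have arbitrary gaps.

\textit{Aggregative games.} Approximate pure equilibria exist when each player has little influence on an aggregate \cite{kearns,cummings}, which need not be the case here. Exact ones exist on nonconvex strategy sets when best responses decrease in the total of the other players \cite{novshek,kukushkin,dhz}. The sweep in Section~\ref{sec:routing} is a finite version of the idea, used by Novshek \cite{novshek}, of ordering actions by the totals at which they are best responses. These theorems do not apply directly, because the best response of a contest's favorite increases with the effort of its rivals \cite{dixit}, and a coarse menu can turn a vehicle with a small target into the favorite. The pruning rule and its analysis address this difficulty.

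\section{System Model}

We use the model of \cite{jd}. There are $M\ge2$ vehicles. Vehicle $i$ has a finite set of feasible routes that contains a shortest route, and the \emph{deviation} $t_i\ge0$ of a route is its length in excess of the shortest. The vehicle has a cost $c_i>0$ per unit of deviation and a diversity weight $x_i>0$, which depends only on the shortest routes of the fleet.

Put $s_i=x_it_i$ and $k_i=c_i/x_i$, the \emph{effective cost}. The \emph{menu} $Z_i$ is the finite set of feasible values of $s_i$. It contains $0$ and is otherwise arbitrary. Let $N=\sum_i|Z_i|$. For a profile $\mathbf s$, write $S=\sum_js_j$ and $A_i=S-s_i$. The utility of vehicle $i$ is $Rs_i/S-k_is_i$, or $0$ if $S=0$.

The \emph{regret} of a vehicle is the most it can gain by a unilateral move within its menu. The regret of a profile is the largest regret of a vehicle. A profile is an $\varepsilon$-Nash equilibrium if its regret is at most $\varepsilon$. All profiles in this paper are pure.

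\section{Stage 1: Targets and the Relative Gap}

When all $s_i\ge0$ are allowed, the unique equilibrium is
\[
s_i^*=S^*\Big(1-\frac{k_iS^*}{R}\Big)_+,\qquad \sum_i\Big(1-\frac{k_iS^*}{R}\Big)_+=1,
\]
where $y_+=\max\{y,0\}$ and the second equation determines $S^*>0$ \cite{yang}, \cite[Th.~1]{jd}.

From now on we measure money in units of $R$ and weighted deviation in units of $S^*$. The effective cost becomes $a_i=k_iS^*/R$, and the target becomes $\sigma_i=(1-a_i)_+$, with $\sum_i\sigma_i=1$. We set $v_i=1/a_i$ and number the vehicles so that $a_1$ is smallest. Vehicle $i$ is \emph{active} if $a_i<1$. Its utility is $f_i(s_i,A_i)$, where
\[
f_i(s,A)=\frac{s}{s+A}-a_is\quad(s>0),\qquad f_i(0,A)=0 .
\]
For every $A\ge0$, including $A=0$, this function is concave in $s$ on $[0,\infty)$.

The \emph{gap} of vehicle $i$ and the \emph{relative gap} of the instance are
\[
g_i=\min_{z\in Z_i}|z-\sigma_i|,\qquad \theta=\sum_ig_i .
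\]
A recommendation $\hat{\mathbf s}$ of \cite{jd} has $\Delta/S^*=\sum_i|\hat s_i-\sigma_i|\ge\theta$. An upper bound on $\theta$ is therefore a weaker hypothesis than the same bound on $\Delta/S^*$.

\section{Stage 2: Route Selection by Sweeping and Pruning}
\label{sec:routing}

This stage picks one element of each menu. The targets play no role in the selection and appear only in its analysis. We omit the vehicle index when it is clear.

\subsection{Steps and Their Thresholds}

If $A+s>0$ and $A+z>0$, then
\begin{equation}
\begin{gathered}
f(z,A)-f(s,A)=\frac{a(z-s)\,\psi(A)}{(A+s)(A+z)},\\
\psi(A)=vA-(A+s)(A+z).
\end{gathered}
\label{eq:gain}
\end{equation}
A \emph{step} of a vehicle is a pair $(s,z)$ of consecutive elements $s<z$ of its menu. The step is \emph{viable} if $(\sqrt s+\sqrt z)^2\le v$. In that case $\psi$ has roots $0\le A^-\le A^+$ with sum $v-s-z$ and product $sz$, so
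\begin{equation}
A^-\le\sqrt{sz}\le v/4 .
\label{eq:low}
\end{equation}
We attach two totals to a viable step:
\begin{equation}
E=s+A^+=v-z-A^-,\qquad U=z+A^+\le v .
\label{eq:EU}
\end{equation}

\begin{lemma}
\label{lem:step}
(a) For a step $(s,z)$ and $A\ge0$, we have $f(z,A)\ge f(s,A)$ if and only if the step is viable and $A^-\le A\le A^+$.
(b) If a step is viable, every lower step of the same vehicle is viable and has a larger value of $E$.
\end{lemma}

\begin{proof}
(a) If $A=s=0$, both conditions say $z\le v$. If $A=0<s$, both fail. If $A>0$, then \eqref{eq:gain} applies, and $\psi(A)/A=v-s-z-A-sz/A\le v-(\sqrt s+\sqrt z)^2$. So $\psi(A)\ge0$ exactly when the step is viable and $A$ lies between the roots.

(b) Take $A=A^-$ of the given step. By (a) and concavity, no lower step decreases $f(\cdot,A)$. Each lower step is thus viable, with lower root at most $A^-$. Now use $E=v-z-A^-$.
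\end{proof}

In a profile, the \emph{current step} of vehicle $i$ ends at $s_i$, and its \emph{next step} starts at $s_i$, when these exist. A vehicle \emph{overshoots} if its current step is viable and $A_i<A^-$. By \eqref{eq:low} it then has $A_i<s_i$. Hence it receives more than half of the budget, and at most one vehicle overshoots.

\subsection{The Algorithm}

Algorithm~\ref{alg:main} builds a profile from the upper roots alone. If a vehicle overshoots, the offending step is removed and the construction starts again.

\begin{algorithm}[t]
\caption{Sweep and prune}
\label{alg:main}
\begin{algorithmic}[1]
\State $\mathcal L\gets$ all viable steps, in nonincreasing order of $U$
\Repeat
\State $\mathbf s\gets\mathbf 0$
\For{each step in $\mathcal L$, of vehicle $i$ and ending at $z$}
\If{$z>s_i$ and $A_i\le A^+$}
\State $s_i\gets z$ \Comment{sweep}
\EndIf
\EndFor
\State record $\mathbf s$ and its regret over the full menus
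\If{a vehicle overshoots} \Comment{prune}
\State delete its current and higher steps from $\mathcal L$
\EndIf
\Until{no vehicle overshoots in $\mathbf s$}
\State \Return a recorded profile of least regret
\end{algorithmic}
\end{algorithm}

Every round except the last deletes a step, and a round takes $O(N)$ operations. The total is $O(N^2)$ arithmetic operations and comparisons, plus $O(N)$ square roots.

Call a set $\mathcal K$ of viable steps \emph{closed} if, with each step, it contains all lower steps of the same vehicle. The next lemma lets us analyze one run with several different closed sets.

\begin{lemma}
\label{lem:sweep}
In every recorded profile, each current step is viable and has $S\le U$, and all utilities are nonnegative. For every closed set $\mathcal K$, some recorded profile has the following properties.
\begin{enumerate}
\item[(P1)] A next step that belongs to $\mathcal K$ has $S>E$.
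\item[(P2)] If a vehicle gains by moving up, its next step is viable, is not in $\mathcal K$, and has $S\le E$.
\item[(P3)] If a vehicle gains by moving down, it overshoots and its current step is in $\mathcal K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Just after the last assignment of a sweep, $S=A_i+z$ is at most the value $U$ of the step assigned. Steps assigned earlier have values of $U$ at least as large. So $S\le U\le v_i$ whenever $s_i>0$, and the utility $s_i(1/S-1/v_i)$ is nonnegative.

Take the first round in which no vehicle overshoots at a step outside $\mathcal K$. The last round qualifies, so this round exists. As $\mathcal K$ is closed, none of its steps has been deleted earlier. A next step in $\mathcal K$ was therefore scanned and rejected. The entries of $\mathbf s$ only increase during a sweep, so the reason was $A_i>A^+$, and this still holds at the end. This proves (P1).

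By concavity, if a move is profitable, so is the move to the adjacent menu element in the same direction. For an upward move, Lemma~\ref{lem:step}(a) shows that the next step is viable with $S\le E$, and (P1) gives (P2). For a downward move, it shows that $A_i\notin[A^-,A^+]$ for the current step. Since $S\le U$ means $A_i\le A^+$, the vehicle overshoots, and the choice of round gives (P3).
\end{proof}

Taking for $\mathcal K$ all viable steps gives a first consequence.

\begin{corollary}
\label{cor:majority}
Every instance has a profile in which all vehicles that receive at most half of the budget have zero regret.
\end{corollary}

\section{Incentive Analysis of the Selected Routes}

We first relate the thresholds to the targets, then bound the regret of Algorithm~\ref{alg:main}, and finally turn to selection for coverage.

\subsection{Steps Away from the Target}

Let
\[
\varphi(g)=\frac1{1-g}-2g=1-g+\frac{g^2}{1-g},\qquad 0\le g<1 .
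\]

\begin{lemma}
\label{lem:local}
Let $(s,z)$ be a step of a vehicle with cost $a$, target $\sigma$ and gap $g$.
\begin{enumerate}
\item[(a)] If $s<\sigma-g$, then $z\le\sigma+g$, the step is viable, and $E\ge\varphi(g)\ge1-g$.
\item[(b)] If $a\ge1/2$, the step is viable and $z>\sigma+g$, then $U\le1+2g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The menu meets $[\sigma-g,\sigma+g]$, so $z\le\sigma+g$. Also $g<\sigma=1-a$. Put $X=\varphi(g)$. Then $X-s>0$ and $aX<(1-g)X=1-2g(1-g)\le1$. Hence $a\psi(X-s)=X-s-aX(X+z-s)$ decreases in both $s$ and $z$, and
\begin{align*}
a\psi(X-s)&\ge X-\sigma+g-aX(X+2g)\\
&=(X-1+g)\Big(1-\frac a{1-g}\Big)\ge0 .
\end{align*}
By \eqref{eq:gain} and Lemma~\ref{lem:step}(a), the step is viable and $X-s\le A^+$.

(b) Suppose $U>1+2g$. Then $v>1$ by \eqref{eq:EU}, so $\sigma=1-a$. The equation $\psi(A^+)=0$ reads $s=(v-U)(1-z/U)$. Thus $s\le q(U)$, where $q(Y)=(v-Y)(1-(\sigma+g)/Y)$. Since $v\le2$, we have $v(\sigma+g)=v-1+vg\le1+2g$, so $q'(Y)=v(\sigma+g)/Y^2-1<0$ for $Y>1+2g$. Therefore
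\[
s<q(1+2g)=\sigma-g+\frac{(v-2)g}{1+2g}\le\sigma-g .
\]
Part (a) now gives $z\le\sigma+g$, a contradiction.
\end{proof}

We call vehicle $j$ \emph{short} in a profile if $s_j<\sigma_j-g_j$. A short vehicle always has a next step, and Lemma~\ref{lem:local}(a) applies to it.

\subsection{Exact and Approximate Equilibrium}

\begin{theorem}
\label{thm:main}
For arbitrary finite menus containing $0$, Algorithm~\ref{alg:main} returns a profile with nonnegative utilities whose regret $\varepsilon$, as a fraction of the budget, satisfies the following.
\begin{enumerate}
\item[(a)] In all cases, $\varepsilon\le1/2$.
\item[(b)] The profile is an exact Nash equilibrium if
\begin{equation}
\theta\le a_1-\frac1{4a_1}.
\label{eq:threshold}
\end{equation}
\item[(c)] If $\theta\le1/6$, then
\begin{equation}
\varepsilon\le26\,\gamma\,\theta^2,\qquad \gamma=\Big(\theta+\frac1{2a_1}-1\Big)_+ .
\label{eq:gamma}
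\end{equation}
\end{enumerate}
\end{theorem}

Nonnegativity is part of Lemma~\ref{lem:sweep}. Since the algorithm returns its best recorded profile, it is enough in each part to choose a closed set $\mathcal K$ and bound the regret of the profile that Lemma~\ref{lem:sweep} provides.

\begin{proof}[Proof of (a)]
Let $\mathcal K$ consist of the viable steps $(s,z)$ with $az\le1/2$. A downward move cannot raise the payment, so it gains at most the current cost. If it is profitable, that cost is at most $1/2$ by (P3). By (P2), a profitable upward move ends at a cost above $1/2$, hence at a utility below $1/2$, and it starts from a nonnegative utility.
\end{proof}

\begin{proof}[Proof of (b)]
Write $a=a_1$. Condition \eqref{eq:threshold} forces $a\ge1/2$, and $a<1$ always holds. Put
\[
T=1-a+\frac1{4a},\qquad T'=v_1-T=a-1+\frac3{4a}.
\]
Then $1-\theta\ge T$ and $T'-T=(2a-1)^2/(2a)\ge0$. We claim that
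\begin{equation}
\varphi(g_j)\ge T'\quad\text{for every }j .
\label{eq:claim}
\end{equation}
With $y=1-g_j\ge T$ we have $\varphi(g_j)=1/y+2y-2\ge2\sqrt2-2$. If $a\ge5/8$, convexity of $T'$ in $a$ gives $T'\le\max\{33/40,3/4\}<2\sqrt2-2$. If $a\le5/8$, then $T\ge31/40>1/\sqrt2$, so $1/y+2y$ increases for $y\ge T$ and
\[
\varphi(g_j)-T'\ge\frac1T+3T-2-\frac1a=\frac{(2a-1)^3(6a+1)}{16a^2T}\ge0 .
\]
This proves \eqref{eq:claim}.

Let $\mathcal K$ consist of the viable steps with $E\ge T$. It is closed by Lemma~\ref{lem:step}(b). If some vehicle is short, its next step has $E\ge T'\ge T$ by Lemma~\ref{lem:local}(a) and \eqref{eq:claim}, so (P1) gives $S>T'$. If no vehicle is short, then $S\ge1-\theta$. In both cases $S\ge T$. By (P2), a profitable upward move would need $S\le E<T$, so there is none.

Suppose that vehicle $i$ gains by moving down. By (P3) and \eqref{eq:EU}, its current step satisfies
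\[
S<s_i+A^-=v_i-E\le v_1-T=T' .
\]
So no vehicle is short, and \eqref{eq:threshold} and \eqref{eq:low} give
\[
A_i\ge1-\sigma_i-\theta\ge a_1-\theta\ge\frac{v_1}4\ge\frac{v_i}4\ge A^- .
\]
Thus vehicle $i$ does not overshoot, contrary to (P3).
\end{proof}

\begin{proof}[Proof of (c)]
For each vehicle define
\[
T_i=\min\{1,v_i/2\},\quad B_i=a_iT_i^2,\quad m_i=T_i-B_i .
\]
An active vehicle has $m_i-\sigma_i=a_i(1-T_i)^2$, and an inactive one has $m_i=v_i/4$. So $m_i\ge\sigma_i$ in all cases. Let $\mathcal K$ consist of the steps $(s,z)$ with $s+z\le2m$. Such a step has $(B+s)(B+z)\le T^2=vB$, so it is viable and $A^-\le B$. In particular, $\mathcal K$ is closed.

By Lemma~\ref{lem:local}(a), the next step of a short vehicle is in $\mathcal K$. Hence (P1) gives
\begin{equation}
j\text{ short}\ \Longrightarrow\ S>1-g_j .
\label{eq:short}
\end{equation}
Whether or not a vehicle is short, it follows that $S\ge1-\theta\ge5/6$.

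Fix a vehicle that gains by moving from $s$ to $s'$, and drop its index. Its utility is nonnegative, so $s'>0$. Set $S'=A+s'$ and
\begin{gather*}
\alpha=A-B,\qquad \beta=s-m,\qquad \beta'=s'-m,\\
d=|s'-s|,\qquad \mu=|\beta+\beta'|,\qquad b=m-\sigma+g .
\end{gather*}
By \eqref{eq:gain} the gain is $ad|\psi|/(SS')$, where
\begin{equation}
\psi=vA-SS'=(v-2T)\alpha-\alpha^2+\beta^2-(\beta+\beta')S
\label{eq:expand}
\end{equation}
is positive for an upward move and negative for a downward move.

For an upward move, the next step is not in $\mathcal K$. So $\beta+\beta'>0$, and the vehicle is not short, that is, $\beta\ge-b$.

For a downward move, the current step $(s^-,s)$ is in $\mathcal K$ and $A<A^-\le B$. So $\beta+\beta'\le0$ and $\alpha<0$. By Lemma~\ref{lem:local}(a), either $s\le\sigma+g$, or $s^-\ge\sigma-g$ and then $s\le2m-\sigma+g$. Either way $\beta\le b$.

In both directions we obtain
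\begin{equation}
d\le\mu+2b .
\label{eq:d}
\end{equation}

\emph{Case 1: $a\ge1/2$.} Here $v=2T$. Put $y=T-S=-\alpha-\beta$. Then \eqref{eq:expand} becomes
\[
|\psi|=\begin{cases}y(d-y)-\mu T&\text{for an upward move,}\\ y(d+y)-\mu T&\text{for a downward move.}\end{cases}
\]
For a downward move, $d+y=-\alpha-\beta'>0$. So $|\psi|>0$ forces $y>0$ in both directions. From $S\ge1-\theta$ we get $y\le v/2-1+\theta\le\min\{\gamma,\theta\}$. Moreover $T>S\ge1-\theta\ge5/6$. Hence $a=1/(2T)<3/5$, the vehicle is active, and $b\le\frac35\theta^2+\theta\le1.1\,\theta$.

The inequality $\mu T<y(d+y)$ gives $\mu<(d+\theta)/5$, and \eqref{eq:d} then gives $d\le3\theta$. Thus $|\psi|\le4\gamma\theta$ and $S'\ge S-d\ge1/3$. The gain is at most
\[
\frac{(3/5)(3\theta)(4\gamma\theta)}{(5/6)(1/3)}\le26\gamma\theta^2 .
\]

\emph{Case 2: $a<1/2$.} The targets sum to one, so this is vehicle $1$ and all others have $a_j>1/2$. Here $T=1$, $m=\sigma_1$, $b=g_1$ and
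\[
\alpha=\sum_{j\ne1}(s_j-\sigma_j)=S-1-\beta .
\]
Put $\Gamma=2(v-2)\theta+\theta^2\le4\gamma\theta$. We show that
\begin{equation}
d\le2\theta+\tfrac65\Gamma,\qquad \frac{|\psi|}{SS'}\le\tfrac{36}{25}\Gamma .
\label{eq:two}
\end{equation}

Consider an upward move. If $s_j>\sigma_j+g_j$ for some $j\ne1$, Lemmas~\ref{lem:sweep} and~\ref{lem:local}(b) give $S\le1+2g_j$, so $\alpha\le2g_j+g_1\le2\theta$. Otherwise $\alpha\le\theta$. If $\beta\le0$, then $\beta^2\le\theta^2$, and \eqref{eq:expand} gives $\psi\le\Gamma-\mu S$. If $\beta>0$, then $\mu=d+2\beta$ and $\beta<S$, so $\psi\le\Gamma-dS$. Together with $\psi>0$, \eqref{eq:d} and $S'\ge S\ge5/6$, this yields \eqref{eq:two}.

Consider a downward move. If some $j\ne1$ is short, \eqref{eq:short} gives $\alpha\ge-g_j-g_1\ge-\theta$. Otherwise $\alpha\ge-\theta$ holds termwise. So $G=\alpha^2-(v-2)\alpha\le\Gamma$, and \eqref{eq:expand} gives $0<|\psi|\le G-\mu S$. The bound on $d$ follows from \eqref{eq:d}. Since $SS'=vA+|\psi|$ and $vA=1+v\alpha\ge0$,
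\[
\frac{|\psi|}{SS'}\le\frac{G}{vA+G}=\frac G{(1+\alpha)^2}\le\tfrac{36}{25}\Gamma .
\]
This proves \eqref{eq:two}.

Finally, $a\gamma=\frac12-a(1-\theta)\le\frac12$, so $ad\le\theta+\frac{24}5a\gamma\theta\le3.4\,\theta$. The gain is at most $3.4\cdot\frac{36}{25}\cdot4\,\gamma\theta^2\le20\gamma\theta^2$.
\end{proof}

The bound of \cite[Th.~2]{jd} for vehicle $1$ is at least $3\theta$ in our units. It exceeds the bound in (a) as soon as $\theta>1/6$, so the restriction in (c) gives up nothing in the comparison.

Under the realizability assumption of \cite{jd}, the theorem takes the following form, stated in the original units.

\begin{corollary}
\label{cor:delta}
Suppose that every vehicle in the active set $H$ has a feasible route whose deviation is within $\delta$ of its target. Algorithm~\ref{alg:main} returns an exact equilibrium if
\[
\delta\le\Big(a_1-\frac1{4a_1}\Big)\frac{S^*}{\sum_{j\in H}x_j}.
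\]
For a fixed budget and fixed costs and weights, as $\delta\to0$ its regret is eventually zero if $a_1>1/2$, is $O(\delta^3)$ if $a_1=1/2$, and is $O(\delta^2)$ if $a_1<1/2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\theta\le\delta\sum_{j\in H}x_j/S^*$.
\end{proof}

The threshold \eqref{eq:threshold} is at least $1/2$ when the largest target share is at most $(3-\sqrt5)/4\approx0.191$. This holds, for example, with six or more active vehicles of equal effective cost.

\subsection{Equal Effective Costs}

If all vehicles have the same effective cost, existence needs no condition on the gaps. The proof adds a correction for the spacing of the menus to Ewerhart's potential for the continuous contest \cite{ewerhart}.

\begin{proposition}
\label{prop:equal}
If $a_1=\dots=a_M$, a pure Nash equilibrium exists for all finite menus containing $0$.
\end{proposition}

\begin{proof}
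Discard the menu elements above $v$, which always have negative utility. Let $C_i(y)$ be the sum of $(z-s)^3$ over the steps $(s,z)$ of vehicle $i$ with $z\le y$, and let
\[
\Phi(\mathbf s)=v\sum_{i<j}s_is_j-\frac{S^3}3+\frac13\sum_iC_i(s_i).
\]
Taking a step $(s,z)$ changes $\Phi$ by exactly $(z-s)\psi(A_i)$. Choose a maximizer of $\Phi$ with the largest $S$. Every next step has $\psi(A_i)<0$. This excludes $A_i=s=0$, so the step is unprofitable by \eqref{eq:gain}. Every current step has $\psi(A_i)\ge0$, so undoing it is unprofitable, by \eqref{eq:gain} or, if $A_i=s=0$, because $z\le v$. Concavity excludes all longer moves.
\end{proof}

\subsection{Selection for Coverage}

The router of \cite{jd} obtains at least half of the best coverage gain over any given candidate sets, by submodularity \cite{fnw}, \cite[Prop.~2]{jd}. We bound its regret for two choices of these sets. The first is the original choice, for which the coverage is unchanged.

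\begin{proposition}
\label{prop:any}
Let $\hat{\mathbf s}$ be a profile in which inactive vehicles play $0$, and suppose $\hat\theta=\sum_j|\hat s_j-\sigma_j|<1$. An inactive vehicle has regret at most $\hat\theta^2$, and an active vehicle $i$ has regret at most
\[
\frac{\max\{a_i,1-a_i\}^2}{a_i}\cdot\frac{\hat\theta^2}{1-\hat\theta}.
\]
\end{proposition}

\begin{proof}
For $A+z>0$ we have $f(z,A)=1+aA-A/(A+z)-a(A+z)\le(1-\sqrt{aA})^2$, as in \cite[Lemma~1]{jd}. Since $S\ge1-\hat\theta>0$, the regret is at most
\[
aS+A/S-2\sqrt{aA}=(\sqrt a\,S-\sqrt A)^2/S .
\]
For an active vehicle write $A=a+\alpha$ and $S=1+\alpha+\beta$, so that $|\alpha|+|\beta|\le\hat\theta$. Then
\[
\sqrt a\,S-\sqrt A=\sqrt a\,\beta+\Big(\sqrt a-\frac1{\sqrt a+\sqrt A}\Big)\alpha ,
\]
and both coefficients have absolute value at most $\max\{a,1-a\}/\sqrt a$. The inactive case is as in \cite{jd}: there is no gain if $aA\ge1$, and otherwise $1-\hat\theta\le aA<1$ gives $(1-\sqrt{aA})^2\le\hat\theta^2$.
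\end{proof}

For $\hat\theta\le1/2$ the active bound is at most $\hat\theta/a_i$, which is one of the terms in the bound of \cite[Th.~2]{jd}. It does not need the additional condition of \cite[Prop.~3]{jd}.

The second choice centers the candidates at the output of Algorithm~\ref{alg:main}. Each set then contains the selected route, so no fallback rule is needed.

\begin{proposition}
\label{prop:window}
Let $\mathbf s$ be the output of Algorithm~\ref{alg:main}, with regret $\varepsilon$, and let $\tau\ge0$. Every profile with $s_j/(1+\tau)\le\tilde s_j\le(1+\tau)s_j$ for all $j$ has regret at most $\varepsilon+5\tau/4$.
\end{proposition}

\begin{proof}
The totals $A_i$ and $\tilde A_i$ are both zero or differ by a factor of at most $1+\tau$. The payment $s/(s+A)$ is monotone and $\frac14$-Lipschitz in each of $\ln A$ and $\ln s$. Replacing $A_i$ by $\tilde A_i$ thus moves the utilities of all menu elements in the same direction by at most $\tau/4$, which adds at most $\tau/4$ to the regret of $s_i$. Replacing $s_i$ by a smaller $\tilde s_i$ loses at most $\tau/4$ in payment. Replacing it by a larger one adds at most $\tau a_is_i\le\tau$ in cost, where $a_is_i\le1$ because utilities at $\mathbf s$ are nonnegative.
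\end{proof}

\section{Worst-Case Evaluation}

We test Theorem~\ref{thm:main} against instances on which every profile has positive regret. The resulting bounds hold for any selection rule.

\subsection{Setup}

All positive effective costs and all finite menus containing $0$ arise from road networks. Give each vehicle its own origin and destination, joined by internally disjoint paths. Fix the shortest paths first, which determines the weights $x_i$. Then add a path of deviation $z/x_i$ for each positive $z\in Z_i$, choose detour limits that admit these paths, and set $c_i=k_ix_i$. We take $R=1$. If the effective costs satisfy $\sum_i(1-k_i)_+=1$, then $S^*=1$ and $a_i=k_i$.

\subsection{Lower Bounds}

\begin{theorem}
\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\varepsilon<1/2$ there is a two-vehicle instance in which every profile has regret above $\varepsilon$.
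\item[(b)] For every $a\in[1/2,1)$ and $\theta'>a-1/(4a)$ there is an instance with $a_1=a$ and $\theta<\theta'$ that has no pure Nash equilibrium.
\item[(c)] For every $a\in(0,1/2]$ and $0<\theta\le a^2$ there is a three-vehicle instance with $a_1=a$ and relative gap $\theta$ in which every profile has regret at least $\gamma\theta^2/22$, with $\gamma$ as in \eqref{eq:gamma}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We do not normalize $S^*$ in this part. For $n\ge2$ take $Z_1=\{0,1/n,n\}$, $k_1=1/(2n)$, $Z_2=\{0,1\}$ and $k_2=1/2$. Each of the moves
\begin{align*}
(0,0)&\to(0,1), & (0,1)&\to(n,1),\\
(1/n,0)&\to(1/n,1), & (1/n,1)&\to(n,1),\\
(n,0)&\to(1/n,0), & (n,1)&\to(n,0)
\end{align*}
gains at least $1/2-2/(n+1)$, and every profile starts one of them. Take $n$ large.

(b) Let $v=1/a$, so that $v/4\le a$. Choose $B,w>0$ with $a-\theta'<B<B+w<v/4$. For cost $a$ and $0<A<v/4$, the unique maximizer of $f(\cdot,A)$ is $\rho(A)=\sqrt{vA}-A$, which is positive and strictly increasing. The fleet has three kinds of vehicles.
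\begin{itemize}
\item Vehicle $1$ has cost $a$ and menu $\{0,1-a,\rho(B),\rho(B+w)\}$.
\item There are $n\ge a/(1-a)$ \emph{anchors}, each with cost $1-a/n\ge a$ and menu $\{0,B/n\}$.
\item One \emph{entrant} has menu $\{0,w\}$ and cost $1/v'$, where $B+w+\rho(B)<v'<B+w+\rho(B+w)$.
\end{itemize}
We have $v'<\sqrt{v(B+w)}<v/2\le1$. So $S^*=1$, the entrant is inactive, $a_1=a$, and $\theta=a-B<\theta'$.

Every profile has $S<1$, so each anchor strictly prefers $B/n$ to $0$. In an equilibrium the anchors therefore contribute $B$. If the entrant plays $0$, vehicle $1$ must play $\rho(B)$, and then the entrant gains by playing $w$. If the entrant plays $w$, vehicle $1$ must play $\rho(B+w)$, and then the entrant has negative utility. So no equilibrium exists.

(c) Let $v=1/a\ge2$, $\eta=\theta/3\le a/6$, $A_0=a-3\eta/2$ and $z=1-a+\eta$. Define $s$ by $(A_0+s)(A_0+z)=vA_0$. As $A_0+z=1-\eta/2$, we get $s>A_0\ge3a/4$ and
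\[
d=z-s=\frac{3\eta v/2-\eta+\eta^2/4}{1-\eta/2}\ge\eta v .
\]
Vehicle $1$ has cost $a$ and menu $\{0,s,z\}$. An anchor has cost $1-a$ and menu $\{0,a-2\eta\}$. An entrant has cost $1+d/2$ and menu $\{0,\eta\}$. Then $S^*=1$, and the gaps are $\eta$, $2\eta$ and $0$, with sum $\theta$. Every profile has $S\le1$.

If the anchor plays $0$, it can gain at least $(a-2\eta)a\ge2a^2/3$. If vehicle $1$ plays $0$, it can gain at least $s(1-a)\ge3a/8$. Both amounts exceed $\gamma\theta^2$, since $\gamma\le v/2$ gives $\gamma\theta^2\le a^3/2$. Four profiles remain, which we index by the choices of vehicle $1$ and the entrant.

Playing $\eta$ gives the entrant utility $-\eta d/2$ against $z$, and $\eta(1/(1-d)-1-d/2)\ge\eta d/2$ against $s$. So at $(z,\eta)$ and $(s,0)$ its regret is at least $\eta^2v/2\ge\gamma\theta^2/9$.

For the step $(s,z)$ we have $\psi(A)=(A-A_0)(A'-A)$ with $A'=v-s-z-A_0$, and
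\[
A'-(a-\eta)=v-2+\eta/2+d\ge v-2+5\eta/2\ge5\gamma/6 .
\]
Thus $\psi(a-\eta)\ge5\eta\gamma/12$ and $\psi(a-2\eta)\le-5\eta\gamma/12$. By \eqref{eq:gain}, at $(s,\eta)$ and $(z,0)$ vehicle $1$ has regret at least
\[
ad\cdot\frac{5\eta\gamma}{12}\ge\frac{5\gamma\theta^2}{108}\ge\frac{\gamma\theta^2}{22}.\qedhere
\]
\end{proof}

\section{Discussion}

\textit{Where the loss comes from.} For small gaps, discreteness forces a loss only if some vehicle is due at least half of the budget. The threshold \eqref{eq:threshold} has a direct reading. The rivals of vehicle $1$ can supply at least $a_1-\theta$, and its continuous best response decreases in their total once that total reaches $1/(4a_1)$. Theorem~\ref{thm:main}(b) shows that this comparison suffices however coarse the menus are away from the targets.

\textit{Coverage.} Algorithm~\ref{alg:main} may select lengths outside the tolerance windows of \cite{jd}, and we make no claim about its coverage relative to those windows. A platform that wants the original coverage guarantee can keep the original routes and use Proposition~\ref{prop:any}. One that wants the regret of Theorem~\ref{thm:main} can use Proposition~\ref{prop:window} with small $\tau$. The factor $1/2$ for coverage then refers to the new candidate sets.

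\textit{Listing the lengths.} The existence statements concern the full route game. The running time is polynomial in the number of distinct feasible lengths, which can be exponential in the size of the network, and deciding whether a given length is feasible is hard in general \cite{jd}. If the algorithm receives only a catalog of routes, its guarantees apply to the game in which vehicles choose from that catalog. Proposition~\ref{prop:equal} is an existence statement with no claim about running time.

\section{Conclusion}

The route game has an exact pure equilibrium whenever $\theta\le a_1-1/(4a_1)$, and for $a_1\ge1/2$ this threshold cannot be raised. Given the feasible lengths, one quadratic-time algorithm finds such an equilibrium, keeps the regret within $26\gamma\theta^2R$ for $\theta\le1/6$, and never exceeds the optimal worst-case value $R/2$. It remains to determine the optimal regret just above the threshold when $a_1>1/2$, and how much coverage the equilibrium routes provide on real road networks.

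\end{document}
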